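# Trading Volume Error for Mass Error in Learning Convex Minimum Volume Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $P$ be an arbitrary distribution on $\mathbb R^d$ and fix $0<\alpha<1$. From an IID sample we seek a convex set with mass at least $\alpha-\epsilon$ and Lebesgue volume at most $1+\eta$ times that of the smallest convex set of mass $\alpha$. For a VC class, Scott and Nowak showed that about $\epsilon^{-2}$ observations suffice, even with $\eta=0$. We study how far this guarantee extends to convex sets, where uniform convergence fails. For $d=2,3$ we find the sample complexity for all small $\epsilon$ and $\eta$, up to powers of $\log(1/\epsilon)$. There are three regimes, which in the plane are $\epsilon^{-2}\eta^{-1/9}$, $\epsilon^{-7/4}\eta^{-1/4}$ and $\epsilon^{-5/2}$. For convex-valued rules and distributions on the unit cube, the minimax rate for the sum of the two errors is, up to logarithms, $n^{-9/19}$ for $d=2$, $n^{-4/9}$ for $d=3$, and $n^{-2/(d+1)}$ for $d\ge4$. When $\eta=0$ the sample complexity is polynomial in every fixed dimension. Its order is $\epsilon^{-(d+3)/2}$ for $d=2,3$, and strictly larger than this for $d\ge4$.

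## 1 Introduction

Let $\mu$ be Lebesgue measure and let $\mathcal C$ be the class of closed convex subsets of $\mathbb R^d$. For a distribution $P$ and a mass $0<\alpha<1$, the optimal volume is

$$v^*=\inf\{\mu(G):G\in\mathcal C,\ P(G)\ge\alpha\}.$$

A *rule* maps $n$ independent draws from $P$, possibly with randomization, to a set $\widehat G\in\mathcal C$. Let $n_d(\epsilon,\eta)$ be the least $n$ for which some rule satisfies

$$P(\widehat G)\ge\alpha-\epsilon\quad\text{and}\quad\mu(\widehat G)\le(1+\eta)v^* \tag{1}$$

with probability at least $3/4$, for every Borel distribution $P$.

Scott and Nowak [2005] studied such guarantees for a general class of sets. Their MV-ERM rule returns a member of the class, has no volume error, and has mass error bounded by the rate of uniform convergence. For a VC class this is $n^{-1/2}$ up to a logarithm. For convex sets there is no uniform convergence: when $P$ is uniform on a circle, the convex hull of the sample has empirical mass one and true mass zero.

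We show that a guarantee of the same form nevertheless holds for $\mathcal C$, but that no rule retains the rate $n^{-1/2}$. The best rate depends on how much volume error is allowed.

Section 2 states the results. Section 3 gives the main lower bound construction. Sections 4 and 5 describe the two rules that attain the upper bounds, each based on a geometric lemma. Section 6 lists what remains open. The longer proofs are in the appendices.

### 1.1 Previous work

Convex contours were estimated by Sager [1979] and Hartigan [1987]. Rates under conditions on the density appear in Polonik [1997] and Tsybakov [1997]. For uniform distributions on convex bodies, support estimation has minimax rate $n^{-2/(d+1)}$; see Mammen and Tsybakov [1995] and the survey of Brunel [2018]. Ohn [2026] gives a minimax theory for conformal highest-density sets. Gao et al. [2025] allow arbitrary distributions, but compete with classes of finite VC dimension.

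For convex sets and arbitrary $P$, the best earlier bound we know comes from applying Theorem 1 of Scott and Nowak to the approximating polytopes of Dudley [1974]. Up to logarithms it gives $n_d(\epsilon,\eta)\le\epsilon^{-2}\eta^{-(d-1)/2}$. This is a rate of $n^{-2/(d+3)}$ for the sum of the errors, and it says nothing at $\eta=0$.

Several of our tools are borrowed. Perturbing disjoint caps and applying Assouad's argument is the usual route to lower bounds for convex sets. Localized chaining is standard in classification [Boucheron et al., 2005]. Halfspace nets were used for polytope approximation by Naszódi [2017]. We also use the Macbeath region coverings of Arya et al. [2024]. To our knowledge, Proposition 1, Lemmas 1 and 2, and the resulting tradeoff are new.

### 1.2 Connection to classification

Distribution free agnostic classification has sample complexity of order $\epsilon^{-2}$ for a nontrivial VC class, and is impossible for other classes. Planar convex sets can be properly learned from $O(\epsilon^{-2})$ examples when the marginal has a bounded density on the square [Eden et al., 2025]. Our problem has intermediate exponents. It is a relative of the "estimating the maximum" problem of Ben-David et al. [2019], in which infinite VC dimension also need not prevent learning.

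### 1.3 Notation

Throughout, $d\ge2$ and $\theta=(d-1)/(d+1)$. Positive constants $c,C$ depend only on $d$ and $\alpha$ and may change between occurrences. We write $\widehat P$ for the empirical measure, $B$ for the closed unit ball, and $\mathcal N(\mathcal A,n)$ for the shatter coefficient of a class $\mathcal A$. A *body* is a compact convex set with nonempty interior. Its gauge, support function and polar are $g_K$, $h_K$ and $K^\circ$. Put

$$\beta(v)=\sup\{P(G):G\in\mathcal C,\ \mu(G)\le v\}.$$

This supremum and the infimum $v^*$ are attained. Indeed, sets whose masses are bounded below all meet a fixed ball, so Blaschke selection gives a locally convergent subsequence. Along it, mass is upper semicontinuous and volume is lower semicontinuous. Thus $\beta(v^*)\ge\alpha$, while $\beta(v)\le\alpha$ for $v<v^*$.

## 2 The Tradeoff Between Volume and Mass

Define

$$\Psi_d(\epsilon,\eta)=\epsilon^{-2}\eta^{-\theta^2}+\begin{cases}\epsilon^{-7/4}\eta^{-1/4},&d=2,\\ \epsilon^{-1}\eta^{-(d-1)/2},&d\ge3.\end{cases}$$

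**Theorem 1.** *Let $\epsilon>0$ and $\epsilon^{1/\theta}\le\eta\le c$. Then*

$$n_d(\epsilon,\eta)\ge c\,\Psi_d(\epsilon,\eta).$$

*If also $d\le3$ or $\eta\le\epsilon$, then some rule using at most $\Psi_d(\epsilon,\eta)\log^C(1/\epsilon)$ observations satisfies (1) with probability at least $1-\epsilon$, for every $P$.*

The next result treats $\eta=0$. Let $\kappa=1$ for $d\le3$ and $\kappa=\lfloor d/2\rfloor+1/3$ for $d\ge4$, and set $s=\kappa(d+1)/2$.

**Theorem 2.** *(a) Let $0<\epsilon\le1/2$, $0<\delta<1$ and $n\ge\epsilon^{-(s+1)}+\epsilon^{-2}\log(2/\delta)$. There is a rule such that, for every $P$, with probability at least $1-\delta$,*

$$\mu(\widehat G)\le v^*\quad\text{and}\quad P(\widehat G)\ge\alpha-C\epsilon .$$

*(b) For $0<\epsilon\le c$, we have $n_d(\epsilon,0)\ge c\,\epsilon^{-\lfloor d/2\rfloor-(d+1)/2}$.*

For $d=2,3$ both exponents equal $(d+3)/2$. For $d\ge4$ the exponent in (b) is larger than $(d+3)/2$.

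### 2.1 Example: Two and Three Dimensions

Since $n_d$ is nonincreasing in $\eta$, the two theorems cover all small $\epsilon$ and $\eta$ when $d\le3$.

**Corollary 1.** *For $0<\epsilon\le c$ and $0\le\eta\le c$, the order of $n_d(\epsilon,\eta)$ is as follows. The last column holds up to constants and the others up to powers of $\log(1/\epsilon)$.*

| | large slack | intermediate slack | small slack |
|---|---|---|---|
| $d=2$ | $\epsilon^{-2}\eta^{-1/9}$ for $\eta\ge\epsilon^{9/5}$ | $\epsilon^{-7/4}\eta^{-1/4}$ for $\epsilon^3\le\eta\le\epsilon^{9/5}$ | $\epsilon^{-5/2}$ for $\eta\le\epsilon^3$ |
| $d=3$ | $\epsilon^{-2}\eta^{-1/4}$ for $\eta\ge\epsilon^{4/3}$ | $\epsilon^{-1}\eta^{-1}$ for $\epsilon^2\le\eta\le\epsilon^{4/3}$ | $\epsilon^{-3}$ for $\eta\le\epsilon^2$ |

### 2.2 Example: The Sum of the Two Errors

Taken relative to the best convex set, the error measure of Scott and Nowak is

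$$\mathcal E(G)=(\mu(G)-v^*)_++(\alpha-P(G))_+ .$$

**Corollary 2.** *Let $\rho_2=9/19$, $\rho_3=4/9$, and $\rho_d=2/(d+1)$ for $d\ge4$. For all large $n$,*

$$c\,n^{-\rho_d}\le\inf_{\widehat G}\ \sup_P\ \mathbf E\,\mathcal E(\widehat G)\le n^{-\rho_d}\log^Cn,$$

*where $\widehat G$ ranges over convex-valued rules and $P$ over all distributions on $[0,1]^d$.*

The proof is in Appendix G.

## 3 A Ball with Spikes

The lower bound in Theorem 1 comes from one family of distributions. Most of the relevant mass lies on a sphere. A further mass $m$ sits on the tips of many spikes of height $w$, and the volume budget pays for half of the spikes.

In the plane the idea is as follows. Each of $N$ spikes has area about $N^{-3}$. Cutting off an arc of mass $t$ frees area about $t^3$, so giving up mass $N^{-2/3}$ pays for all the spikes. If $m$ is a small multiple of $N^{-2/3}$, this exchange is unprofitable. If also $\eta$ is a small multiple of $N^{-3}$, the slack cannot buy even one extra spike. The rule must then identify the heavier tips, and its mistakes cost mass about $\sqrt{Nm/n}$. Equating this with $N^{-3}$ gives $n^{-9/19}$.

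**Proposition 1.** *There is $c_0=c_0(d,\alpha)>0$ with the following property. If positive numbers $w,m,\epsilon,\eta$ satisfy*

$$w\le c_0,\qquad 32\epsilon\le m\le c_0w^\theta,\qquad \eta\le c_0\max\{w^{(d+1)/2},\,w\epsilon/m\},$$

*then $n_d(\epsilon,\eta)\ge c\,m\,w^{-(d-1)/2}\epsilon^{-2}$. The bound persists if (1) is required only for compactly supported $P$ having a density.*

Appendix B contains the proof. To deduce the lower bound in Theorem 1, let $A$ be a large constant and make the three choices below. In each, $\eta\ge\epsilon^{1/\theta}$ ensures that $32\epsilon\le c_0w^\theta$.

1. Taking $w=(A\eta)^{2/(d+1)}$ and $m=c_0w^\theta$ gives $c\,\epsilon^{-2}\eta^{-\theta^2}$.
2. Taking $w=A\eta$ and $m=32\epsilon$ gives $c\,\epsilon^{-1}\eta^{-(d-1)/2}$.
3. If $d=2$ and $\eta\le\epsilon^{9/5}$, taking $w=A(\eta/\epsilon)^{3/2}$ and $m=c_0w^{1/3}$ gives $c\,\epsilon^{-7/4}\eta^{-1/4}$. For larger $\eta$, the first choice already gives at least this order.

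## 4 Estimation Without Volume Error

Replacing a body by a simple outer polytope costs volume. The next lemma recovers that volume by cutting off a single cap of small mass.

**Lemma 1.** *For each $t\in(0,1]$ there is a class $\mathcal Q_t\subset\mathcal C$ satisfying*

$$\log\mathcal N(\mathcal Q_t,2n)\le C(t^{-s}+\log^3n),\qquad n\ge2,$$

*with the following property. For every probability measure $\nu$ and every $K\in\mathcal C$ of finite volume, some $Q\in\mathcal Q_t$ has $\mu(Q)\le\mu(K)$ and $\nu(K\setminus Q)\le t$.*

The rule for Theorem 2(a) has two steps.

1. Among convex hulls of subsets of the sample with empirical mass at least $\alpha-\epsilon$, choose $\widehat K$ of least volume. Break ties in favor of larger empirical mass.
2. Obtain $\widehat G$ by applying Lemma 1 to $\widehat K$ and $\widehat P$ with $t=2^{-J}$, where $2^{-J}\le\epsilon<2^{1-J}$.

Uniform convergence over $\mathcal Q_t$ alone would lead to a sample size of $\epsilon^{-(s+2)}$. We save a factor $1/\epsilon$ because the approximating sets respect the volume budget. If $\mu(G)\le v$ and $Q$ is obtained from $G$ and $P$ by Lemma 1, then

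$$P(G\Delta Q)=P(Q)-P(G)+2P(G\setminus Q)\le\beta(v)-P(G)+2t. \tag{2}$$

So a nearly optimal set is close in $P$-measure to each of its approximations. The proofs are in Appendices C and D.

## 5 Spending the Volume Slack

Put $k_\eta=\eta^{-(d-1)/2}$. The second lemma covers an outer approximation of $K$ by a few convex enlargements of $K$, each of which fits within a constant multiple of the slack.

**Lemma 2.** *Let $0<\eta\le1/2$ and $\eta^{-\theta}\le k\le k_\eta$. Put $b=2$ if $d=2$ and $b=1$ otherwise. Every body $K$ lies in a polytope $Q$ with at most $Ck\log(2k)$ facets that can be covered by at most*

$$C(k_\eta/k)^b\log^{d+2}(1/\eta)$$

*bodies, each containing $K$ and having volume at most $(1+C_1\eta)\mu(K)$. Here $C_1$ depends only on $d$.*

Consequently, if $Q\setminus K$ has much mass, then a slightly larger convex set does much better than $K$.

The rule for Theorem 1 uses two independent samples of size $n$.

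1. For $i=1,\dots,n$, let $K_i$ be a least volume convex hull of $i$ observations from the first sample.
2. Enclose $K_i$ in a polytope $\widehat G_i$ with at most $Ck_\eta$ facets and volume at most $(1+\eta)\mu(K_i)$. If $\mu(K_i)=0$, use a hyperplane.
3. Return a least volume $\widehat G_i$ among those containing at least a fraction $\alpha-5\epsilon$ of the second sample, or the empty set if there is none.

The rule is run with both $\epsilon$ and $\eta$ divided by $C\log(1/\epsilon)$. The proofs are in Appendices E and F.

## 6 Conclusions

Convex sets admit distribution free guarantees of the kind proved by Scott and Nowak, although uniform convergence fails. The attainable rates are slower than $n^{-1/2}$ and depend on how the error is divided between volume and mass.

Some questions remain open. For $d\ge4$ we have matched the bounds only when $\epsilon^{1/\theta}\le\eta\le\epsilon$, and the two exponents in Theorem 2 differ. We do not know whether the logarithms in Theorem 1 are needed. Our lower bounds concern rules with convex output, and we have not studied computational cost.

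## A Known Results Used in the Proofs

**F1** (John's theorem; Dudley [1974]). Every body has an affine image $K$ in *John position*, meaning $B\subset K\subset dB$. For $w\in(0,1]$, some polytope with at most $Cw^{-(d-1)/2}$ facets lies between this $K$ and $(1+w)K$.

**F2** [Bronshtein, 1976]. For $\zeta\in(0,1]$, the nonempty compact convex subsets of $B$ have a Hausdorff $\zeta$-net of size $\exp(C\zeta^{-(d-1)/2})$. By rounding to a grid, its members may be taken to be polytopes with at most $C\zeta^{-d}$ vertices.

**F3** [Haussler and Welzl, 1987]. For a probability measure $\nu$ and $t\in(0,1]$, some set of at most $Ct^{-1}\log(2/t)$ points in its support meets every open halfspace of measure greater than $t$. For $d\le3$, $C/t$ points suffice [Matoušek et al., 1990; Har-Peled et al., 2014]. The versions for finite sets give this after passing to a finite $t/2$-approximation of $\nu$ and perturbing it into general position.

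**F4** [McMullen, 1970]. A $d$-polytope with $V$ vertices has at most $CV^{\lfloor d/2\rfloor}$ facets. The cyclic polytope is simplicial and has at least $cV^{\lfloor d/2\rfloor}$ facets.

**F5** [Arya et al., 2024]. If $Q$ is a body with $B\subset Q\subset2dB$ and $\zeta\in(0,1]$, then $Q$ is covered by $C\zeta^{-(d-1)/2}$ bodies, each of which lies in $(1+\zeta)Q$ after being doubled about its centroid. (Dilating $Q$ about the origin instead of its centroid changes only $C$.)

**F6** [Boucheron et al., 2005, Section 5]. With probability at least $1-\delta$, every $A\in\mathcal A$ satisfies $|\widehat P(A)-P(A)|\le C(\sqrt{P(A)H/n}+H/n)$, where $H=\log\mathcal N(\mathcal A,2n)+\log(2/\delta)$.

We use F6 in chained form. Let $\mathcal A_1,\dots,\mathcal A_J$ be fixed classes, and let $H_1\le\dots\le H_J$ satisfy $H_j\ge\log\mathcal N(\mathcal A_j,2n)+j+\log(2/\delta)$. Apply F6 to the set differences at each level and take a union bound. With probability at least $1-\delta$, for all $G_j\in\mathcal A_j$ and $G_0=\emptyset$,

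$$(\widehat P-P)(G_J)\le C\sum_{j=1}^J\left(\sqrt{\frac{P(G_j\Delta G_{j-1})H_j}{n}}+\frac{H_j}{n}\right). \tag{3}$$

## B Proof of Proposition 1

**Geometry.** Choose $2N$ unit vectors $u_i$ at mutual distances at least $4\sqrt w$, with $N\asymp w^{-(d-1)/2}$. Define *tips* $x_i=(1+w)u_i$ and *spikes* $D_i=\operatorname{conv}(B\cup\{x_i\})\setminus B$. All spikes have the same volume $a\asymp w^{(d+1)/2}$, so $Na\asymp w$.

The midpoint of two tips has norm at most $(1+w)\sqrt{1-4w}<1$. Hence the bases $U_i=\{u\in\partial B:\langle u,x_i\rangle\ge1\}$ are disjoint. The spikes project radially into their bases, so they are disjoint too. The union of $B$ with any collection of spikes is convex: in a convex combination involving two tips, one of them can be eliminated by moving equal weights to their midpoint.

Let $\sigma$ be the uniform distribution on $\partial B$. Suppose $G\in\mathcal C$ contains $N+j$ tips and $t:=\sigma(\partial B\setminus G)\le1/3$. We claim that

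$$G\supset cB\quad\text{and}\quad\mu(G)\ge\mu(B)+(N+j)a-C(t^{1/\theta}+tw). \tag{4}$$

A point $y\in B\setminus G$ lies in a closed halfspace that misses $G$ and so has $\sigma$-measure at most $t$. This forces $|y|>c$ and $1-|y|\le Ct^{2/(d-1)}$. In particular $0\in G$, and therefore $y/|y|\notin G$. Polar integration gives $\mu(B\setminus G)\le Ct^{1+2/(d-1)}=Ct^{1/\theta}$.

If $x_i\in G$, then $D_i\setminus G$ is covered by the segments from $x_i$ to $U_i\setminus G$. Their union has volume $\frac1d\int_{U_i\setminus G}(\langle u,x_i\rangle-1)\,du\le Cw\,\sigma(U_i\setminus G)$. Summing over the disjoint bases proves (4).

**Distributions.** Pair the tips, and let $\omega\in\{0,1\}^N$ select a *favored* tip in each pair. Put $p=m/(2N)$ and $\tau=16\epsilon/m\le1/2$. The distribution $P_\omega$ places

- mass $p(1+\tau)$ on each favored tip and $p(1-\tau)$ on each other tip;
- mass $\alpha_0=\alpha-Np(1+\tau)$ uniformly on $\partial B$;
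- the remaining mass uniformly on the shell $R\le|x|\le2R$, where $R$ is a large constant.

For small $c_0$ this is a distribution, with $\epsilon\le m\le\alpha/10$ and $\alpha_0\ge\alpha/2$. The union $K_\omega$ of $B$ and the favored spikes has mass $\alpha$. So (1) implies that $G=\widehat G$ satisfies

$$P_\omega(G)\ge\alpha-\epsilon,\qquad\mu(G)\le(1+2\eta)\mu(K_\omega). \tag{5}$$

We prove the bound for every rule that achieves (5) with probability at least $3/4$ under each $P_\omega$.

**A set satisfying (5) identifies most favored tips.** Its volume is bounded independently of $R$. For large $R$ it therefore gets mass at most $\alpha/10$ from the shell, which forces $t\le3/10$. Thus $G\supset cB$. If $G$ met the shell its volume would be at least $cR$, so for large $R$ it misses the shell.

Suppose $G$ omits $e$ favored tips and contains $f$ unfavored ones. Then $j=f-e$, and

$$P_\omega(G)=\alpha-\alpha_0t+pj-p\tau(e+f). \tag{6}$$

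We claim that

$$pj\le\alpha_0t+p\tau N/8. \tag{7}$$

This is clear if $j\le\tau N/8$. Otherwise, because $j$ is an integer, $j\ge\max\{1,\tau N/8\}$, and so

$$ja\ge c\max\{w^{(d+1)/2},\tau w\}\ge c\eta/c_0.$$

By (4) and (5), $ja\le C(\eta+t^{1/\theta}+tw)$. For small $c_0$ the term in $\eta$ is absorbed on the left. Writing $x=j/N\le1$, we obtain $xw\le C(t^{1/\theta}+tw)$. Hence

$$t\ge c\min\{(xw)^\theta,x\}\ge c\,xw^\theta.$$

Since $pj=mx/2\le c_0xw^\theta$, (7) follows for small $c_0$. Now $p\tau=8\epsilon/N$, so (5)–(7) give $e+f\le N/4$.

**Assouad's argument.** Take $\omega$ uniform. Since $e+f\le2N$ always, our rule has

$$\mathbf E(e+f)\le\tfrac34\cdot\tfrac N4+\tfrac14\cdot2N<0.7N.$$

Distributions that differ in one coordinate of $\omega$ have Kullback–Leibler divergence at most $Cp\tau^2$. If $np\tau^2\le c$, their $n$-fold products are within $1/5$ in total variation. A pair that contributes $z\in\{0,1,2\}$ to $e+f$ contributes $2-z$ after its coordinate is flipped. Each pair therefore contributes at least $4/5$ in expectation, a contradiction. Thus $n\ge c/(p\tau^2)\ge cNm/\epsilon^2$.

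**Densities.** Replace each observation $X$ by $(1-\zeta)X+\zeta Y$, with $Y$ independent and uniform on $B$. The new law has a density, is supported in $2RB$, and gives $K_\omega$ mass at least $\alpha$. If $G$ satisfies (1) for this law, then $(G\cap2RB)+3R\zeta B$ has $P_\omega$-mass at least $\alpha-\epsilon$ and volume at most $\mu(G)+C\zeta$. For small $\zeta$ it satisfies (5), so the same bound applies. □

## C Proof of Lemma 1

**The class.** Let $F=\lceil Ct^{-\kappa}\rceil$ and $\zeta=c/F$. For each polytope $Y$ in the net of F2, define the *template*

$$R_Y=\{x:h_Y(x)\le1+\zeta d(d+1-x_d)\}.$$

It is given by at most $CF^d$ linear inequalities. Count a closed halfspace as one more template. Let $\mathcal Q_t$ consist of all intersections of at most $F$ affine preimages of templates. In particular it contains all hyperplanes.

For a fixed template, the membership of $2n$ given points is decided by $CnF^d$ linear inequalities in the $d^2+d$ coefficients of the affine map. So there are at most $(CnF^d)^{d^2+d}$ traces. Hence

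$$\log\mathcal N(\mathcal Q_t,2n)\le CF\big(F^{(d-1)/2}+\log(nF)\big)\le C(t^{-s}+\log^3n),$$

where the last step is Young's inequality.

**Approximation over one cap.** Let $K$ be a body and $H$ an open halfspace whose boundary meets $K$. We show that some affine preimage $R$ of a template satisfies

$$K\subset R,\qquad\mu\big((R\cap H)\setminus K\big)\le\mu(K\cap H)/F. \tag{8}$$

If $K\cap H=\emptyset$, take $R=H^c$. Otherwise put $D=K\cap\overline H$ in John position, and rotate so that $H=\{x_d>-r\}$. Then $1\le r\le d$.

Every $x\in K$ satisfies $|x|\le d(d+1-x_d)$. This is clear for $x\in D$. If $x_d<-r$, then $rx/|x_d|\in D$, so $|x|\le d|x_d|$.

Since $K^\circ\subset B$, we can choose $Y$ with $|h_Y(x)-g_K(x)|\le\zeta|x|$ for all $x$. Then $K\subset R_Y$. If $x\in(R_Y\cap H)\setminus K$, then $x/g_K(x)\in D$, so $|x|\le d\,g_K(x)$ and

$$g_K(x)\le1+\zeta d(2d+1)+\zeta d\,g_K(x).$$

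Thus $x\in(1+C\zeta)D\setminus D$. This set has volume at most $C\zeta\mu(D)$, which proves (8).

**Paying with the largest cap.** If $\mu(K)=0$ or $\nu(K)\le t$, a suitable hyperplane serves as $Q$. Otherwise apply F3 to $\nu(\cdot\mid K)$. Add $d+1$ points of $K$ so that the hull $\Pi\subset K$ of the resulting set has nonempty interior. By F4, $\Pi$ has at most $F$ facets.

Let $H_1,H_2,\dots$ be the open halfspaces beyond these facets, numbered so that $K\cap H_1$ has the largest volume. Each satisfies $\nu(K\cap H_i)\le t$. With $R_i$ given by (8), set

$$Q=H_1^c\cap\bigcap_{i\ge2}R_i.$$

Then $K\setminus Q=K\cap H_1$ has $\nu$-mass at most $t$. A point of $Q\setminus K$ lies outside $\Pi$, hence in some $H_i$ with $i\ge2$. By (8), $\mu(Q\setminus K)\le\mu(K\cap H_1)$. So $\mu(Q)\le\mu(K)$. □

## D Proof of Theorem 2

### D.1 The upper bound

Let $K^*$ attain $\beta(v^*)$. By Hoeffding's inequality, $\widehat P(K^*)\ge\beta(v^*)-\epsilon$ with probability at least $1-\delta/2$. On this event $v:=\mu(\widehat K)\le v^*$, which gives the volume guarantee.

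Moreover $\widehat P(\widehat K)\ge\beta(v)-\epsilon$. If $v<v^*$, this holds because $\beta(v)\le\alpha$. If $v=v^*$, it follows from the tie-breaking rule. Therefore $r:=\beta(v)-P(\widehat G)\ge0$ satisfies

$$r\le2\epsilon+(\widehat P-P)(\widehat G). \tag{9}$$

Let $G_J=\widehat G$. For $1\le j<J$, obtain $G_j\in\mathcal Q_{2^{-j}}$ by applying Lemma 1 to $\widehat G$ and $P$. By (2), $P(G_j\Delta G_{j-1})\le2r+6\cdot2^{-j}$.

Since $s>1$, we have $(\log^3n)/n\le Cn^{-2/(s+1)}\le C\epsilon^2$. We may therefore use (3), at confidence $1-\delta/2$, with

$$H_j/n=C(\epsilon z_j^s+\epsilon^2),\qquad z_j=2^j\epsilon\le2.$$

Summing geometric series gives

$$\sum_j\sqrt{H_j/n}\le C(\sqrt\epsilon+J\epsilon)\le C\sqrt\epsilon,\qquad\sum_j\sqrt{2^{-j}H_j/n}\le C\epsilon\sum_j\big(z_j^{(s-1)/2}+2^{-j/2}\big)\le C\epsilon.$$

The first bound also gives $\sum_jH_j/n\le C\epsilon$. Hence $(\widehat P-P)(\widehat G)\le C(\sqrt{r\epsilon}+\epsilon)$. By (9), $r\le C\epsilon$, and so $(\widehat P-P)(\widehat G)\le C\epsilon$. Since $\widehat P(\widehat G)\ge\alpha-2\epsilon$, part (a) follows.

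### D.2 The lower bound

Let $w=A\epsilon$ for a large constant $A$. Take a cyclic polytope $\Pi$ with $V=\lceil1/w\rceil$ vertices and $F\ge cw^{-\lfloor d/2\rfloor}$ facets. We place a thin curved bulge on each facet.

**The body.** Fix a simplex $\Sigma\supset B$ with base $\Delta\subset\{x_d=-2\}$ and apex $z$ on the positive $x_d$-axis. Let $W=\{y+r(y-z):y\in\Delta,\ r\ge0\}$, so that $\Sigma\cup W$ is a convex cone with apex $z$.

Let the affine map $T_i$ send $\Delta$ onto facet $i$, and send $z$ to a point on the outer normal through that facet's barycenter. Choose the heights so that all $T_i\Sigma$ have the same volume $\lambda$. As $\lambda\to0$, $T_iW$ eventually contains any given compact set strictly beneath facet $i$. So for small $\lambda$ it contains $\Pi$ and every $T_k\Sigma$ with $k\ne i$.

Put $K=\operatorname{conv}(\Pi\cup\bigcup_iT_iB)$. Then $T_i^{-1}K\subset\operatorname{conv}(B\cup W)\subset\Sigma\cup W$. It follows that $K\setminus\Pi\subset\bigcup_iT_i\Sigma$, so $\mu(K\setminus\Pi)\le F\lambda$.

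**The caps.** The vectors $u$ with $\langle u,\cdot\rangle\le0$ on $W$ form a convex cone with $e_d$ in its interior. For such $u$ we have $\langle u,\cdot\rangle\le|u|$ on $T_i^{-1}K$. Choose at least $cw^{-(d-1)/2}$ unit vectors in this cone at mutual distances at least $3\sqrt w$. Any two satisfy $|u+u'|<2-2w$, so the caps $\{x\in T_i^{-1}K:\langle u,x\rangle>1-w\}$ are disjoint. Each misses $W$ and contains a cap of $B$ of height $w$.

Mapping back, we get $2N\ge cFw^{-(d-1)/2}$ caps of $K$ that miss $\Pi$, each of volume at least $c\lambda w^{(d+1)/2}$. Caps over different facets are disjoint because $T_k\Sigma\subset T_iW$. Shrink all the caps to a common volume $a$ with $Na=c_1w\,\mu(K\setminus\Pi)$, where $c_1\le1/2$ is a constant.

**The distributions.** Pair the caps, and form $K_\omega$ by deleting one cap from each pair. The bodies $K_\omega$ have equal volume. Let $P_\omega$ place mass $\alpha/(2V)$ on each vertex of $\Pi$ and mass $\alpha/2$ uniformly on $K_\omega\setminus\Pi$. Spread the rest uniformly over a fixed set disjoint from $K$ with volume $\mu(K)/\epsilon$.

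Suppose $G$ satisfies (1) with $\eta=0$. Then $\mu(G)\le\mu(K_\omega)$, so $P_\omega(K_\omega\setminus G)\le2\epsilon$. For large $A$ this is less than $\alpha/(2V)$. Hence $G\supset\Pi$, and

$$\mu(G\Delta K_\omega)\le2\mu(K_\omega\setminus G)\le(8\epsilon/\alpha)\,\mu(K\setminus\Pi)\le Na/8.$$

In each pair, guess that the retained cap is the one in which $G$ has more volume. Each wrong guess contributes at least $a$ to $\mu(G\Delta K_\omega)$. A rule that succeeds with probability $3/4$ therefore makes at most $\frac34\cdot\frac N8+\frac N4<\frac{3N}8$ wrong guesses on average.

The retained caps have total mass at most $w$, so the sample visits at most $nw$ pairs in expectation. For uniform $\omega$, the coordinate of an unvisited pair is conditionally uniform. The expected number of wrong guesses is thus at least $(N-nw)/2$. Hence $n\ge N/(4w)$, which is (b). □

## E Proof of Lemma 2

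Put $K$ in John position and let $w=k^{-2/(d-1)}$. The hypotheses give $w/k\le\eta\le w\le1$.

**The cost of an enlargement.** Let $X$ be uniform on $K$. Let $U\in K^\circ$ be the almost surely unique vector with $\langle U,X\rangle=g_K(X)$, so that $h_K(U)=1$. For a body $K'\supset K$ we have $X/g_{K'}(X)\in K'$. Polar integration then gives

$$\frac{\mu(K')}{\mu(K)}=\mathbf E\left(\frac{g_K(X)}{g_{K'}(X)}\right)^d\le\mathbf E\,h_{K'}(U)^d.$$

Consequently, for nonempty $E\subset2K$,

$$\mu\big(\overline{\operatorname{conv}}(K\cup E)\big)\le(1+C\operatorname{cost}(E))\,\mu(K),\qquad\operatorname{cost}(E):=\mathbf E\sup_{x\in E}(\langle U,x\rangle-1)_+. \tag{10}$$

**The polytope.** Apply F3 to the law of $U$ with $t=1/k$. Let $Q$ be the polytope of F1 intersected with the halfspaces $\{\langle u,x\rangle\le1\}$, for $u$ in the resulting net. Then $K\subset Q\subset(1+w)K$, the number of facets is as claimed, and

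$$\Pr(\langle U,x\rangle>1)\le1/k\qquad\text{for every }x\in Q. \tag{11}$$

Let $\zeta_l=2^{-l}w$ and $\lambda_l=1/(1+\zeta_l)$. Let $L\ge1$ be least with $\zeta_L\le\eta$. Then $\zeta_L\ge\eta/2$ and $L\le C\log(1/\eta)$. For $x\in Q$,

$$(\langle U,x\rangle-1)_+\le\eta+\sum_{l=1}^L2\zeta_l\,\mathbb I(\langle U,\lambda_lx\rangle>1). \tag{12}$$

**Nested partitions.** We construct successively finer partitions $\pi_1,\dots,\pi_L$ of $Q$ such that

$$|\pi_l|\le CL^d\zeta_l^{-(d-1)/2},\qquad\Pr\Big(\sup_{x\in A}\langle U,\lambda_lx\rangle>1\Big)\le\frac{2d}k\quad\text{for }A\in\pi_l. \tag{13}$$

On the interior of $Q$ use Thompson's metric $\varrho(x,y)=\sup_f|\log(f(x)/f(y))|$, where $f$ ranges over affine functions positive on that interior. For $0<\lambda\le1$, $f(\lambda\,\cdot)$ is again such a function. Hence $\varrho_l(x,y):=\varrho(\lambda_lx,\lambda_ly)$ is nondecreasing in $l$.

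By F5, $\lambda_lQ$ is covered by $C\zeta_l^{-(d-1)/2}$ bodies whose doubles lie in $Q$. On such a body, with centroid $z$, every $f$ as above satisfies $f(z)/2\le f\le(d+1)f(z)$. The first inequality follows from $f(2x-z)\ge0$, and the second is the standard centroid inequality. A grid in the body's John position therefore cuts it into $CL^d$ pieces of $\varrho$-diameter at most $1/(2dL)$. This yields a partition $\pi_l'$ of $Q$, of the size allowed in (13), whose cells have $\varrho_l$-diameter at most $1/(2dL)$.

Set $\pi_L=\pi_L'$ and mark a point in each cell. Given $\pi_{l+1}$, form $\pi_l$ by merging the cells whose marks lie in the same cell of $\pi_l'$, and retain one of their marks. Since $\varrho_l\le\varrho_{l+1}$, induction shows that each cell of $\pi_l$ lies within $\varrho_l$-distance $(L-l+1)/(2dL)\le1/(2d)$ of its mark.

Fix $A\in\pi_l$ and let $z$ be $\lambda_l$ times its mark. For $y\in\lambda_lA$ and every $f$,

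$$|f(y)-f(z)|\le(e^{1/(2d)}-1)f(z)\le f(z)/d.$$

Thus $z\pm d(y-z)\in Q$. In other words, $\lambda_lA\subset z+Z/d$ for the symmetric body $Z=(Q-z)\cap(z-Q)$. By Auerbach's lemma, some cross-polytope lies between $Z/d$ and $Z$. So $\lambda_lA$ lies in the hull of $2d$ points of $Q$, and (11) gives (13).

**Grouping.** Order the cells of $\pi_L$ so that every cell of every $\pi_l$ is an interval. Let $M=\lceil L^{d+1}(k_\eta/k)^b\rceil$. For each $l$, cut the order after every $\lceil|\pi_l|/M\rceil$ cells of $\pi_l$. Together these cuts divide $Q$ into at most $LM$ sets $E$, each meeting at most $1+|\pi_l|/M$ cells of $\pi_l$. By (12) and (13),

$$\operatorname{cost}(E)\le\eta+\frac{Cw}k+\frac{CL^d}{kM}\sum_{l=1}^L\zeta_l^{(3-d)/2}.$$

For $d=2$, each summand is at most $\sqrt w=1/k$. For $d\ge3$, each is at most $C\eta k_\eta$. In both cases $\zeta_l^{(3-d)/2}/k\le C\eta(k_\eta/k)^b$. Hence $\operatorname{cost}(E)\le C\eta$, and (10) completes the proof. □

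## F Proof of the Upper Bound in Theorem 1

Write $\Psi=\Psi_d(\epsilon,\eta)$ and $\ell=\lceil\log_2(1/\epsilon)\rceil+1$. Take $n=\lceil\Psi\ell^{C_0}\rceil$ for a large constant $C_0$. The symbol $\lesssim$ hides a factor $C\ell^C$, which for small $\epsilon$ can be taken independent of $C_0$. The measure $\widehat P$ refers to the first sample.

Set $k_1=\max\{\eta^{-1/3},(\epsilon/\eta)^{3/4}\}$ for $d=2$, and $k_1=\eta^{-\theta}$ for $d\ge3$. Then

$$k_\eta\le\Psi\epsilon,\qquad k_1^{1-1/s}\le\Psi\epsilon^2,\qquad k(k_\eta/k)^b\le\Psi\epsilon\quad\text{for }k\ge k_1. \tag{14}$$

For $d\ge3$ the first and third inequalities are immediate. For $d=2$ they follow from $\eta\ge\epsilon^3$ and $k\ge(\epsilon/\eta)^{3/4}$, respectively. For $d\le3$ the second holds because $1-1/s=\theta$. For $d\ge4$, the assumption $\eta\le\epsilon$ gives $\Psi\epsilon^2\ge\eta^{-(d-3)/2}$, so it suffices that $\theta(1-1/s)\le(d-3)/2$. This is clear for $d\ge5$. For $d=4$ it holds because $\theta=3/5$ and $s=35/6<6$.

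**A deviation bound.** Let $G$ be a full-dimensional polytope with at most $Ck_\eta$ facets, or a hyperplane. Define

$$\Gamma=\beta\big((1+C_1\eta)\mu(G)\big)-P(G)\ge0.$$

We show that, with probability at least $1-\epsilon$, all such $G$ satisfy

$$(\widehat P-P)(G)\le(\Gamma+\epsilon)/2. \tag{15}$$

For hyperplanes this follows from F6, since $\Psi\ge\epsilon^{-2}$. Otherwise let $J$ be least with $2^J>k_\eta$, and put $G_J=G$. For $k=2^j$ with $1\le j<J$, define $G_j$ as follows.

- If $k<k_1$, apply Lemma 1 to $G$ and $P$ with $t=k^{-1/s}$. By (2), $P(G\Delta G_j)\le\Gamma+2k^{-1/s}$.
- If $k\ge k_1$, let $G_j\supset G$ be the polytope of Lemma 2. Each covering body has mass at most $\Gamma$ outside $G$, so $P(G\Delta G_j)\lesssim(k_\eta/k)^b\,\Gamma$.

By (14), in both cases

$$2^jP(G\Delta G_j)\lesssim\Psi\epsilon(\Gamma+\epsilon).$$

This also holds for $G_0=\emptyset$ and for $G_J$. Each $G_j$ belongs to a fixed class for which (3) applies with $\delta=\epsilon/2$ and $H_j\lesssim2^j\le2\Psi\epsilon$. Therefore

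$$(\widehat P-P)(G)\lesssim\sqrt{\Psi\epsilon(\Gamma+\epsilon)/n}+\Psi\epsilon/n\lesssim\ell^{-C_0/2}(\Gamma+\epsilon).$$

Taking $C_0$ large proves (15).

**A good volume level.** Let $\xi=(1+\eta)(1+C_1\eta)$, $v_l=\xi^lv^*$, and $y_l=\beta(v_l)-\alpha\in[0,1]$. Some $0\le l<\ell$ satisfies $y_{l+1}\le2y_l+\epsilon$, since otherwise $y_\ell>(2^\ell-1)\epsilon\ge1$. Fix such an $l$; it does not depend on the sample.

Let $i$ be the number of first-sample observations in a fixed set attaining $\beta(v_l)$. By Hoeffding's inequality, $i/n\ge\beta(v_l)-\epsilon>0$ with probability at least $1-\epsilon$. Then $\mu(\widehat G_i)\le(1+\eta)v_l$, and (15) gives

$$\beta(v_l)-\epsilon-P(\widehat G_i)\le\tfrac12\big(\beta(v_{l+1})-P(\widehat G_i)+\epsilon\big).$$

Rearranging,

$$P(\widehat G_i)\ge\alpha+2y_l-y_{l+1}-3\epsilon\ge\alpha-4\epsilon.$$

With probability at least $1-\epsilon$, the second sample estimates the masses of all $n$ candidates to within $\epsilon$. Then $\widehat G_i$ passes the test in step 3. So with overall probability at least $1-3\epsilon$, the output has mass at least $\alpha-6\epsilon$ and volume at most $\xi^\ell v^*$.

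Finally, divide both $\epsilon$ and $\eta$ by $C\log(1/\epsilon)$. This preserves the hypotheses, multiplies $\Psi$ by at most a power of $\log(1/\epsilon)$, and yields (1). □

## G Proof of Corollary 2

We have $\Psi_d(\epsilon,\epsilon)\asymp\epsilon^{-1/\rho_d}$. For the upper bound, use Theorem 1 with $\eta=\epsilon$ and intersect the output with the cube. Then $\mathcal E\le2\epsilon$ with probability at least $1-\epsilon$, and $\mathcal E\le2$ always.

For the lower bound, take the distributions of Appendix B for choices 1 and 2 of Section 3, with $\eta=\epsilon$. Rescale and translate them into the cube. Since $R$ is constant, $\mu(K_\omega)\ge c$ after rescaling. If $\sup_P\mathbf E\,\mathcal E(\widehat G)\le c'\epsilon$ for a small enough constant $c'$, Markov's inequality gives (5) with probability at least $3/4$. Hence $n\ge c\,\epsilon^{-1/\rho_d}$. □

## References

S. Arya, G. D. da Fonseca, and D. M. Mount. Economical convex coverings and applications. *SIAM J. Comput.*, 53, 2024.

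S. Ben-David, P. Hrubeš, S. Moran, A. Shpilka, and A. Yehudayoff. Learnability can be undecidable. *Nature Machine Intelligence*, 1, 2019.

S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 9, 2005.

E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Math. J.*, 17, 1976.

V.-E. Brunel. Methods for estimation of convex sets. *Statist. Sci.*, 33, 2018.

R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 10, 1974.

T. Eden, L. Glinskih, and S. Raskhodnikova. Fast agnostic learners in the plane. arXiv:2510.18057, 2025.

C. Gao, L. Shan, V. Srinivas, and A. Vijayaraghavan. Computing high-dimensional confidence sets for arbitrary distributions. arXiv:2504.02723, 2025.

S. Har-Peled, H. Kaplan, M. Sharir, and S. Smorodinsky. ε-nets for halfspaces revisited. arXiv:1410.3154, 2014.

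J. Hartigan. Estimation of a convex density contour in two dimensions. *J. Amer. Statist. Assoc.*, 82, 1987.

D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 2, 1987.

E. Mammen and A. B. Tsybakov. Asymptotical minimax recovery of sets with smooth boundaries. *Ann. Statist.*, 23, 1995.

J. Matoušek, R. Seidel, and E. Welzl. How to net a lot with little: small ε-nets for disks and halfspaces. In *Proc. 6th Symposium on Computational Geometry*, 1990.

P. McMullen. The maximum numbers of faces of a convex polytope. *Mathematika*, 17, 1970.

M. Naszódi. Approximating a convex body by a polytope using the epsilon-net theorem. arXiv:1705.07754, 2017.

I. Ohn. Coverage and shape of conformal highest-density sets: a minimax theory. arXiv:2611.11909, 2026.

W. Polonik. Minimum volume sets and generalized quantile processes. *Stochastic Process. Appl.*, 69, 1997.

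T. W. Sager. An iterative method for estimating a multivariate mode and isopleth. *J. Amer. Statist. Assoc.*, 74, 1979.

C. Scott and R. Nowak. Learning minimum volume sets. Technical Report ECE-05-2, UW-Madison, 2005. Journal version: *J. Mach. Learn. Res.*, 7:665–704, 2006.

A. B. Tsybakov. On nonparametric estimation of density level sets. *Ann. Statist.*, 25, 1997.
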